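\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\can}{\operatorname{can}}

\title{Folding Without Mirrors:\\ The Benefit of Depth for Every Finite Symmetry Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the depth that a ReLU network needs in order to fold $\R^n$ along an arbitrary finite group $G$ of orthogonal maps. The usual folding argument requires mirror symmetries, and without them a continuous fold need not exist. We show that $n$ folded sheets always suffice, and that this number is optimal. For networks of width $w$ we prove that (a) the depth must be at least $\log|G|/(n\log(w+1))$; and (b) depth $Q(n)(1+\log|G|/\log w)$ suffices for every $w\ge Q(n)$, where $Q$ is quasi-polynomial and does not depend on the group. In each fixed dimension the two bounds match up to a constant factor.

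As a consequence, a symmetric pattern has to be drawn only on the folded region, and any network can be made exactly invariant with $n$ copies in place of $|G|$. We also find a limit of the method: in $\R^{12}$ there are polytopes with a single orbit of facets for which classification is NP-hard.
\end{abstract}

\section{Introduction}

We show that the folding argument for the benefit of depth extends to every finite symmetry group.

Amrami and Goldberg \cite{AG} classify a regular polygon by folding the plane along its mirror lines until a single edge is left. Their network has constant width, and its depth is logarithmic in the number of symmetries. At bounded depth, the width must be a power of that number. Their explanation, which follows \cite{Montufar}, is a general one: a deep network lays the symmetric copies of a pattern on top of each other and then pays for one copy. Their mechanism, however, needs mirrors. A pinwheel has none, and no continuous map rotates every point of the plane into one chosen blade (\S\ref{sec:folding}).

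We get around this by folding several sheets side by side, each with a flag that tells where it can be trusted. Let $G\le O(n)$ be finite. A \emph{fold of $G$ with $k$ sheets} consists of continuous $G$-invariant maps $y_j:\R^n\to\R^n$ and $e_j:\R^n\to[0,\infty)$, for $j=1,\dots,k$, such that for every $x$:
\[
e_j(x)=0\ \text{ implies }\ y_j(x)\in Gx,\qquad\text{and}\qquad e_j(x)=0\ \text{ for at least one } j .
\]
The \emph{folded region} $D=\{y_j(x):e_j(x)=0\}$ contains at least one and at most $k$ points of every orbit. It therefore fills at most a $k/|G|$ fraction of the unit ball. The polygon network is a fold with one sheet and $e_1=0$.

Logarithms are in base 2. We write $Q(n)=2^{C\log^C(2n)}$, where $C$ is an absolute constant that may differ between statements. Our main result is the following.

\begin{theorem}[Folding]\label{thm:main}
Let $G\le O(n)$ be finite.
\begin{enumerate}
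\item[a] {[Shallow networks must be wide]} A ReLU network of depth $d$ and width $w$ that computes a fold of $G$ satisfies $(w+1)^{nd}\ge|G|$. A network whose decision region is nonempty, bounded and $G$-invariant satisfies $(w+1)^{n^2d}\ge|G|$.
\item[b] {[Depth folds every group]} For every $w\ge Q(n)$, a fold of $G$ with $n$ sheets is computed exactly by a ReLU network without biases, of width at most $w$ and depth at most
\[
Q(n)\Big(1+\frac{\log|G|}{\log w}\Big).
\]
\item[c] {[The number of sheets is optimal]} Every fold of the group $\{I,-I\}$ has at least $n$ sheets.
\end{enumerate}
\end{theorem}

Thus, for fixed $n$ and $w\ge Q(n)$, the least depth that folds a nontrivial group is $\Theta(1+\log|G|/\log w)$, whatever the structure of the group. The theorem is also meaningful when $n$ grows. For example, the symmetries of weighted graphs under relabeling of vertices are folded by a network of quasi-polynomial size.

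Once the space is folded, one cut serves all the copies.

\begin{theorem}[Cutting]\label{thm:cut}
Take the fold of Theorem \ref{thm:main}b and any ReLU network $F:\R^n\to\R$. The network
\[
F_K(x)=\max_{1\le j\le n}\big(F(y_j(x))-Ke_j(x)\big)
\]
is exactly $G$-invariant, and the following hold for all large enough $K$.
\begin{enumerate}
\item[a] {[Symmetrization]} $\min_gF(gx)\le F_K(x)\le\max_gF(gx)$ for all $x$. So on any invariant set, $F_K$ is at least as close as $F$ to any invariant target in the uniform norm.
\item[b] {[Functions]} If $F$ agrees on $D$ with an invariant piecewise linear function $f$, then $F_K=f$ on $\R^n$.
\item[c] {[Classification]} If $F\le1$, and $\{F>0\}$ agrees on $D$ with an invariant set $\Omega$, then $\{F_K>0\}=\Omega$.
\end{enumerate}
\end{theorem}

The network $F_K$ consists of the fold, $n$ parallel copies of $F$, and one maximum. The condition $F\le1$ is met by passing to $\min(F,1)$.

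The region $D$ is chosen by the construction and need not be convex. One might hope for more, namely that every polytope with one orbit of facets is as cheap as the polygon. Let $V\cong\R^{12}$ be the space of real trigonometric polynomials $p(\alpha,\beta)$ whose frequencies $(i,j)$ satisfy $0<|i|+|j|\le2$. For $N\ge5$ put
\[
\Omega_N=\{p\in V:\ p(\alpha,\beta)<1\ \text{ for all }\alpha,\beta\in\tfrac{2\pi}{N}\Z\}.
\]
This is the interior of a polytope with $N^2$ facets, which the shifts of $(\alpha,\beta)$ along the grid permute transitively. With one angle and degree one, the same definition gives the regular $N$-gon.

\begin{theorem}[A limit]\label{thm:limit}
If the sets $\Omega_{2^s}$ are decision regions of ReLU networks with $s^{O(1)}$ neurons, then every language in NP is decided by ReLU networks of polynomial size.
\end{theorem}

The substance of the paper is Theorem \ref{thm:main}b; parts a and c use standard arguments. Our results concern expressive power. Weights are arbitrary real numbers, and the constants are far from practical.

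\section{Related Work}

Mont\'ufar et al.\ \cite{Montufar} described layers as folds, and Telgarsky \cite{Telgarsky} obtained exponential depth separations from repeated folds of an interval. Safran \cite{Safran} separates all pairs of adjacent depths. Brunck et al.\ \cite{Brunck} show that two hidden layers can simulate every ReLU network, so any benefit of further depth is a benefit in size. These works do not ask which symmetries a deep network can exploit.

The polygon fold also appears in linear programming, in work of Ben-Tal and Nemirovski \cite{BN}. Kaibel and Pashkovich \cite{KP} extend it to reflection groups, and Corlay et al.\ \cite{Corlay} use reflections to build deep networks for lattice decoding. All of these folds use mirrors.

For a general finite group, the universal and exactly invariant ReLU constructions that we know of average, sort or maximize over the whole group. Max filtering \cite{CIMP} is an example. Projections onto a fundamental domain \cite{APS} can be cheaper, but are in general discontinuous. Closest to our work, Dym, Lawrence and Siegel \cite{DLS} prove that a continuous choice of orbit representatives is often impossible. They replace it by \emph{weighted frames}, which they construct for permutations and rotations of point clouds. Our sheets are a piecewise linear relative of their frames, and we bound the number of sheets by a dimension count in the spirit of \cite{DLS,DG}. What we add is a construction for every finite group, with the optimal number of sheets and, in fixed dimension, the optimal trade-off between depth and width.

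The dependence on $n$ rests on two deep results: Babai's algorithms for strings under permutation groups \cite{Babai16,Babai19}, and the classification of finite simple groups. We use the classification in the manner of Weisfeiler's and Collins's work on Jordan's theorem \cite{Collins}. Neither result is needed in fixed dimension (see the end of \S\ref{sec:upper}).

\section{Background}

\subsection{ReLU networks and response regions}

A \emph{network} alternates affine maps with the coordinatewise function $\sigma(t)=\max(t,0)$, and ends with an affine map. Its \emph{depth} is the number of hidden layers and its \emph{width} is the size of the largest one. The \emph{decision region} of a scalar network $F$ is $\{F>0\}$. Piecewise linear functions are continuous and have finitely many pieces.

One layer of constant width computes the maximum or minimum of two numbers, or passes a number along unchanged. So $m$ numbers can be sorted in width and depth $O(m)$. These operations need no biases, and a network without biases is positively homogeneous.

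An arrangement of $w$ hyperplanes has at most $\sum_{i\le n}\binom wi\le(w+1)^n$ cells. Applying this layer by layer, as in \cite{Raghu}, covers $\R^n$ by at most $(w+1)^{nd}$ closed, full-dimensional convex \emph{response regions}, on each of which the network is affine.

\subsection{Folding transformations}\label{sec:folding}

A fold along a mirror fixes one half-space and reflects the other onto it. It is continuous because the two rules agree on the mirror. Now let $G$ be a nontrivial finite group of rotations of the plane, and suppose that $y$ is continuous and $y(x)\in Gx$ for all $x$. On the unit circle, $y(x)=g(x)x$ for a unique $g(x)\in G$. This element is locally constant, hence constant, and so $y$ is not invariant. One sheet is therefore not enough.

\subsection{Computing at a scale}

We write $[P]$ for the truth value of a statement $P$. A network holds a number $u$ \emph{at scale} $\lambda\ge0$ if it has computed $\lambda$ and $\lambda u$. We use three identities:
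\begin{align}
\lambda[u\ge1]&=\sigma(\lambda u)-\sigma(\lambda u-\lambda) &&(u\in\Z),\label{eq:cmp}\\
\lambda\beta u&=\sigma\big(\lambda u-K(\lambda-\lambda\beta)\big)-\sigma\big(-\lambda u-K(\lambda-\lambda\beta)\big) &&(\beta\in\{0,1\},\ |u|\le K),\label{eq:sel}\\
\lambda[t>0]&=\min(\lambda,\sigma(t)) &&(t\le0\text{ or }t\ge\lambda).\label{eq:read}
\end{align}
The first compares integers. The second multiplies by a bit, and so selects among alternatives. The third reads a bit from a real number. They let a continuous network run a discrete algorithm, provided that the scale drops to zero wherever the input of the algorithm is ambiguous.

\section{Main Proof}

\subsection{Shallow networks must be wide, and $n$ sheets may be needed}

We begin with Theorem \ref{thm:main}a. Let $R\le(w+1)^{nd}$ be the number of response regions.

Suppose the network computes a fold. If two inputs have the same output, then some flag vanishes at both, and the corresponding $y_j$ lies in both orbits. So the fibers of the network are exactly the orbits. An affine map with finite fibers on a full-dimensional region is injective. Hence the points of an orbit lie in different regions. A generic orbit has $|G|$ points, and so $R\ge|G|$.

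Suppose instead that $\Omega=\{F>0\}$ is nonempty, bounded and invariant. Its closure is a finite union of full-dimensional polytopes. Let $U$ be the set of outer unit normals at the points near which this closure is a half-space. The set $U$ is invariant. It spans $\R^n$, because for any given direction, a generic line through $\Omega$ in that direction leaves the closure transversally at such a point. Just inside a generic boundary point with normal $u$, the function $F$ is affine and positive, and it vanishes on the boundary. So its gradient there is a negative multiple of $u$, which gives $|U|\le R$. An element of $G$ is determined by the images of a basis chosen from $U$. Hence $|G|\le R^n$.

For Theorem \ref{thm:main}c, take a fold of $\{I,-I\}$ with $k$ sheets. The map $x\mapsto(\langle y_j(x),x\rangle)_{j\le k}$ is continuous and odd. It has no zero on the unit sphere, since $y_j(x)=\pm x$ for some $j$. The Borsuk--Ulam theorem gives $k\ge n$.

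\subsection{A deep fold with $n$ sheets exists}\label{sec:upper}

We now prove Theorem \ref{thm:main}b. We write the input as a combination of discrete objects with invariant coefficients, and move these objects to a canonical position in order of importance. A sheet fails where two objects are almost equally important. Different sheets measure importance differently, so that they never all fail together. The four lemmas that we need are proved in the next section.

Put $N=4|G|$, $\zeta=e^{i\pi/N}$ and $\omega=\zeta^2$, and identify $\C$ with $\R^2$. The rays through the powers of $\zeta$ cut the plane into $2N$ \emph{elementary sectors}. So each $z\in\C$ can be written as
\[
z=a\,\zeta^{2\kappa+1}+a'\zeta^{2l},\qquad a,a'\ge0,\quad\kappa\in\Z,\quad|2\kappa+1|<N,\quad l\in\{\kappa,\kappa+1\}.
\]
The \emph{weight} $a(z)=a$ is unique, and the \emph{label} $\kappa(z)=\kappa$ is unique when $a(z)>0$. Let $p(z)=a(z)\omega^{\kappa(z)}$. Then $p(\zeta z)=a'\omega^l$, and
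\begin{equation}\label{eq:p}
p(\omega z)=\omega\,p(z),\qquad z=\zeta\,p(z)+p(\zeta z).
\end{equation}

\begin{lemma}\label{lem:polygon}
For each integer $B\ge2$, networks without biases, of width $O(B)$ and depth $O(1+\log N/\log B)$, compute the maps
(i) $z\mapsto a(z)$;
(ii) $(z,\lambda)\mapsto\lambda\kappa(z)$ for $0\le\lambda\le a(z)$;
(iii) $(\lambda,\lambda\kappa)\mapsto\lambda\omega^\kappa$ for $\lambda\ge0$ and integers $0\le\kappa<N$.
\end{lemma}

Call a matrix \emph{monomial} if each row and each column has exactly one nonzero entry, and that entry is a power of $\omega$.

\begin{lemma}\label{lem:monomial}
For some $M\le Q(n)$, the group $G$ acts on $\C^M$ by monomial matrices, and there is an injective real-linear map $\iota:\R^n\to\C^M$ with $\iota(gx)=g\,\iota(x)$.
\end{lemma}

A \emph{register program} is a fixed finite program that operates on integer registers, some of which start with precomputed constants. It can copy, address indirectly, compare and branch, add, subtract, multiply, and divide with remainder. For $v>0$ it can also compute $\gcd(u,v)$ together with the least $s\ge0$ such that $su\equiv\gcd(u,v)\pmod v$. Each of these operations is one step. The program has \emph{cost} $(T,b)$ if, on every valid input, it stops within $T$ steps, uses only the first $T$ registers, and holds only integers of at most $b$ bits.

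\begin{lemma}\label{lem:program}
Given a register program of cost $(T,b)$ and an integer $B\ge2$, there is a network without biases, of width $O(T+B^4)$ and depth $O(T(1+b/\log B))$, that maps each valid input at any scale $\lambda\ge0$ to the output at scale $\lambda$.
\end{lemma}

A \emph{word} is a vector in $\C^m$ whose entries are zero or powers of $\omega$. It is stored as $m$ support bits and $m$ exponents, with exponent $0$ outside the support. A \emph{chain} is a sequence of at most $m$ nonzero words, any two of which agree wherever both are nonzero.

\begin{lemma}\label{lem:canon}
Let $G$ act on $\C^m$ by monomial matrices, $m\ge2$. There is a map $\can$ on chains $\mathbf v$ such that
(i) $\can(\mathbf v)=g\mathbf v$ for some $g\in G$;
(ii) $\can(g\mathbf v)=\can(\mathbf v)$ for all $g\in G$;
(iii) if $\mathbf v'$ is a prefix of $\mathbf v$, then $\can(\mathbf v')$ is a prefix of $\can(\mathbf v)$.
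It is computed by a register program of cost $(Q(m),\,O(\log N)+m^{O(1)})$, in which only the precomputed constants depend on $G$.
\end{lemma}

\paragraph{Splitting the input into words.}
Let $m=2M$ and $z=(\iota x,\zeta\iota x)\in\C^m$, with $G$ acting on both halves as in Lemma \ref{lem:monomial}. Put $u(x)=(p(z_1),\dots,p(z_m))$. By (\ref{eq:p}), we have $u(gx)=g\,u(x)$, and there is a real-linear map $\Pi:\C^m\to\R^n$ with $\Pi u(x)=x$ for all $x$.

Sort the weights $a_i=a(z_i)$ as $a_{(1)}\ge\dots\ge a_{(m)}$, put $a_{(m+1)}=0$, and let $\delta_r=a_{(r)}-a_{(r+1)}$. If $\delta_r>0$, the $r$ heaviest coordinates are well defined and have positive weight. Let $v_r$ be the word that equals $\omega^{\kappa(z_i)}$ on these coordinates and is zero elsewhere. As in the Lov\'asz extension of a set function,
\begin{equation}\label{eq:split}
u(x)=\sum_{r:\,\delta_r>0}\delta_rv_r .
\end{equation}
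Replacing $x$ by $gx$ permutes the weights. It leaves each $\delta_r$ unchanged and replaces $v_r$ by $gv_r$.

\paragraph{One sheet.}
Fix $\theta\in(0,1)$ and $L>1$. Sort the numbers $\theta^r\delta_r$ as $\nu_1\ge\dots\ge\nu_m$, put $\nu_{m+1}=0$, and let
\[
\tau_k=\min\Big(\nu_k,\ L\min_{l\le k}(\nu_l-\nu_{l+1})\Big),\qquad k=1,\dots,m .
\]
If $\tau_k>0$, then for each $l\le k$ there is a unique index $r_l$ with $\nu_l=\theta^{r_l}\delta_{r_l}>0$. In that case let $v_k^*$ be the last word of $\can(v_{r_1},\dots,v_{r_k})$. The sheet is
\[
y(x)=\Pi\sum_{k:\,\tau_k>0}\tau_k\,\theta^{-r_k}v_k^*,\qquad e(x)=\sum_{k=1}^m(\nu_k-\tau_k)\ge0 .
\]
Both maps are invariant, by Lemma \ref{lem:canon}(ii), and $y(0)=0$.

Suppose that $e(x)=0$ and $x\ne0$. Then $\tau_k=\nu_k$ for all $k$. Let $k_0$ be the number of positive $\nu_k$. By Lemma \ref{lem:canon}(i) and (iii), applied to the chain $(v_{r_1},\dots,v_{r_{k_0}})$, a single $g\in G$ satisfies $v_k^*=gv_{r_k}$ for all $k\le k_0$. Since $\tau_k\theta^{-r_k}=\delta_{r_k}$, equation (\ref{eq:split}) gives
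\[
y(x)=\Pi\big(g\,u(x)\big)=\Pi u(gx)=gx .
\]

\paragraph{Some sheet is always valid.}
If $e(x)>0$, then $L(\nu_l-\nu_{l+1})<\nu_k\le\nu_l$ for some $l\le k$. Then $\nu_{l+1}>(1-1/L)\nu_l>0$. So there are indices $r\ne r'$ with $\delta_r,\delta_{r'}>0$ and
\begin{equation}\label{eq:tie}
\delta_{r'}(x)/\delta_r(x)=\alpha\,\theta^{\,r-r'}\qquad\text{for some }\alpha\in[1-1/L,\,1].
\end{equation}

The functions $\delta_r$ are piecewise linear and positively homogeneous. Let $\mathcal L$ be the finite set of nonzero linear forms that occur as their pieces; it does not depend on $\theta$ or $L$. A quotient of two such forms lies in the field $\R(x_2/x_1,\dots,x_n/x_1)$, which has transcendence degree $n-1$. So any $n$ quotients satisfy a nonzero polynomial relation. Let $P$ be the product of these polynomials over all ordered $n$-tuples of quotients from $\mathcal L$.

For nonzero integers $d_1,\dots,d_n$, the expression $P(\theta_1^{d_1},\dots,\theta_n^{d_n})$ is a nonzero Laurent polynomial in $\theta_1,\dots,\theta_n$. Choose $\theta_1,\dots,\theta_n\in(0,1)$ at which none of these vanishes for $0<|d_j|<m$. By continuity, we can then choose $L$ so large that
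\[
P(\alpha_1\theta_1^{d_1},\dots,\alpha_n\theta_n^{d_n})\ne0\qquad\text{whenever }0<|d_j|<m\text{ and }\alpha_j\in[1-1/L,\,1].
\]
Let $(y_j,e_j)$ be the sheet with parameters $\theta_j$ and $L$. If all $n$ flags were positive at some $x$, the $n$ ratios in (\ref{eq:tie}) would form a zero of $P$ of exactly this excluded kind. So at every $x$ some flag vanishes.

\paragraph{The sheets are networks.}
Lemma \ref{lem:polygon}(i) and sorting give the numbers $a_i,\delta_r,\nu_k,\tau_k$ and $e$. Fix a sheet and an index $k$, and write $\tau=\tau_k$. We compute the $k$-th term of $y$ at scale $\tau$. Assume first that $\tau>0$.

For $l\le k$, the number $\theta^r\delta_r-\nu_{l+1}$ is at least $\nu_l-\nu_{l+1}\ge\tau/L$ if $r\in\{r_1,\dots,r_l\}$, and is at most $0$ otherwise. By (\ref{eq:read}),
\[
\min\big(\tau,\ L\,\sigma(\theta^r\delta_r-\nu_{l+1})\big)=\tau\,[r\in\{r_1,\dots,r_l\}].
\]
Taking differences gives $\lambda_{l,r}=\tau[r_l=r]$. We have $\lambda_{l,r}\le\delta_r$, because $\tau\le\nu_l\le\delta_{r_l}$. The number $a_i-a_{(r+1)}$ is either at least $\delta_r$ or at most $0$. So (\ref{eq:read}) applies again:
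\[
\sum_r\min\big(\lambda_{l,r},\ \sigma(a_i-a_{(r+1)})\big)=\tau\,[i\text{ is in the support of }v_{r_l}].
\]
This number is at most $a_i$. Feeding it to Lemma \ref{lem:polygon}(ii), together with $z_i$, gives the $i$-th exponent of $v_{r_l}$ at scale $\tau$.

The network now holds the whole chain at scale $\tau$. Lemmas \ref{lem:program} and \ref{lem:canon} give the support bits and the exponents of $v_k^*$, reduced modulo $N$. Lemma \ref{lem:polygon}(iii) and (\ref{eq:sel}) turn them into the vectors $\tau[r_k=r]v_k^*$. The sum of these vectors over $r$, with the fixed coefficients $\theta^{-r}$, is the required term.

If $\tau=0$, the minima above vanish, and so does everything computed at their scale. The same network then outputs $0$, as required. In particular, $y$ is continuous.

\paragraph{Width and depth.}
The $nm$ terms are computed in parallel. Since $m\le2Q(n)$, the number $Q(m)$ is quasi-polynomial in $n$. So for some quasi-polynomial $Q_0=Q_0(n)$, the width is at most $Q_0B^4$ and the depth is at most $Q_0(1+\log|G|/\log B)$. Given $w\ge(16Q_0)^2$, take $B=\lfloor(w/Q_0)^{1/4}\rfloor\ge w^{1/8}\ge2$. This proves Theorem \ref{thm:main}b.

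If any function of $n$ is acceptable in place of $Q(n)$, the two deep results can be avoided. By Jordan's theorem, $G$ has an abelian subgroup of index bounded in terms of $n$, and its common eigenvectors supply the lines needed in \S\ref{sec:monomial}. Exhaustive search replaces Babai's algorithms in \S\ref{sec:canon}.

\subsection{One cut serves all the copies}

We prove Theorem \ref{thm:cut}. Invariance is immediate. At each $x$ some flag vanishes, so $F_K(x)\ge F(x^*)$ for some $x^*\in Gx\cap D$. This gives the lower bounds in parts a and b, and positivity on $\Omega$ in part c. It remains to bound each term $F\circ y_j-Ke_j$ from above.

Divide $\R^n$ into finitely many simplicial cones on which $e_j$ is linear. Write $x$ as a nonnegative combination of the generators of its cone, and drop the generators at which $e_j$ is positive. This gives a point $x'$ with $e_j(x')=0$ and $|x-x'|\le C_1e_j(x)$, where $C_1$ does not depend on $x$. Therefore any Lipschitz function that is at most $0$ on $\{e_j=0\}$ is at most $Ke_j$ everywhere, for large $K$. Applying this to $F(y_j(x))-\max_gF(gx)$ proves part a. Applying it to $F(y_j(x))-f(x)$ proves part b.

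For part c, note that $D$ is a finite union of closed polyhedral cones. So the complement of $\Omega$, which equals $G(D\cap\{F\le0\})$, is a finite union of closed polyhedra. Subdivide them so that $F\circ y_j$ and $e_j$ are affine on each piece. Each piece is the sum of a polytope and a cone. Since $F\le1$ and $e_j\ge0$, the function $F\circ y_j-Ke_j$ does not increase in the directions of the cone. At each vertex of the polytope, either $e_j>0$, or $e_j=0$ and $F\circ y_j\le0$. There are finitely many vertices, so for large $K$ the function is at most $0$ outside $\Omega$.

\subsection{One orbit of facets does not make a simple cut}

We prove Theorem \ref{thm:limit}. Manders and Adleman \cite{MA} show that the following problem is NP-complete: given positive integers $a,b,c<2^t$, decide whether some integer $u$ satisfies $|u|<c$ and $u^2\equiv a\pmod b$. We use a standard reformulation as the minimization of a quartic. Let
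\[
R(u,v)=(u^2-a-bv)^2+u^2/c^2 .
\]
The minimum of $R$ over $\Z^2$ is at most $1-1/c^2$ on yes-instances and at least $1$ on no-instances. All real points with $R\le1$ satisfy $|u|,|v|\le2^{3t}$.

Let $N=2^{C_2t}$ for a large integer constant $C_2$, and let $\rho=\lfloor N/2\pi\rfloor$. Substitute $u=2\rho\sin(\alpha/2)$ and $v=\rho\sin\beta$. Since $u^2=2\rho^2(1-\cos\alpha)$, the result $\hat R(\alpha,\beta)$ is a constant $\mu$ plus an element of $V$, and its coefficients are rational. Averaging the inequality $\hat R\ge u^2/c^2$ shows that $\mu\ge2\rho^2/c^2>2$.

Let $\alpha$ and $\beta$ run over $\frac{2\pi}N\Z$. Every value of $u$ or $v$ in $[-2^{3t},2^{3t}]$ is within $2^{O(t)}/N$ of an integer. Conversely, every integer in this interval is that close to a value of $u$ and to a value of $v$. Near this range, $R$ is $2^{O(t)}$-Lipschitz. These implied constants do not depend on $C_2$. So for large $C_2$, the minimum of $\hat R$ on the grid is at most $1-3/(4c^2)$ on yes-instances and at least $1-1/(4c^2)$ on no-instances. Put
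\[
p=\frac{\mu-\hat R}{\mu-1+1/(2c^2)}\in V .
\]
The maximum of $p$ on the grid is at least $1+2^{-O(t)}$ on yes-instances and at most $1-2^{-O(t)}$ on no-instances.

A Boolean circuit of polynomial size computes the twelve coordinates of $p$ to $O(t)$ binary places, which is enough to preserve this gap. A network can simulate the circuit by (\ref{eq:cmp}), assemble the coordinates linearly, and apply the assumed classifier for $\Omega_N$. Its output is positive exactly on the no-instances. There are finitely many instances of each length, so subtracting the output from a small positive constant gives a network that accepts exactly the yes-instances. Polynomial-time reductions are simulated in the same way.

\section{Proofs of Lemmas}

\subsection{Lemma \ref{lem:polygon}: reading and writing labels}

We use the polygon fold of \cite{AG} in base $B$, and record which way each point was folded.

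First fold along the real axis. Let $J\ge1$ be least with $2B^J\ge N$. For $t=J-1,\dots,0$, fold the upper half-plane like an accordion, with creases at the rays through $\zeta^{2iB^t}$ for $0<i<B$ and $2iB^t<N$, keeping the first pleat fixed. After stage $t$, the argument of the point lies between $0$ and $\min(\pi,2\pi B^t/N)$. On the upper half-plane, each stage is a linear map plus a combination of the functions $\sigma(s_i)$, where $s_i$ is the signed distance to the line of the $i$-th crease. So it takes one layer of width $O(B)$.

Since $N$ is even, every crease line, including the real axis, consists of two rays through even powers of $\zeta$. Each stage therefore maps elementary sectors isometrically onto elementary sectors, and odd rays to odd rays. Hence it preserves the weight. The final point $z'$ lies between the rays through $1$ and $\zeta^2$, where the weight is
\[
\min\big(\operatorname{Im}z',\ \operatorname{Im}(\zeta^2\overline{z'})\big)/\sin(\pi/N).
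\]
This proves (i).

At every stage the current point has the form $a\zeta^j+a'\zeta^{j\pm1}$ with $j$ odd. No crease line strictly separates the two terms, and $\zeta^j$ is at distance at least $\sin(\pi/N)$ from each crease line. So $|s_i|/\sin(\pi/N)\ge a\ge\lambda$, and (\ref{eq:read}) tells at scale $\lambda$ which pleat contains the point. We keep integers $\epsilon$ and $o$ at scale $\lambda$ such that the original index $2\kappa+1$ equals $\epsilon j+o$. On each pleat, the old index is a fixed affine function of the new one. So the update of $(\epsilon,o)$ is one of at most $B$ linear maps, which we select by (\ref{eq:sel}). At the end $j=1$, and $\kappa=(\epsilon+o-1)/2$. This proves (ii).

For (iii), start from the point $\lambda\in\C$. Read the base-$B$ digits of $\kappa$ from the top, with $B$ comparisons per digit. For the digit in place $t$, use (\ref{eq:sel}) to select the corresponding rotation among $\omega^{iB^t}$, $0\le i<B$. \qed

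\subsection{Lemma \ref{lem:monomial}: making the group monomial}\label{sec:monomial}

It suffices to show that every irreducible complex representation $W$ of a finite group, with $\dim W\le n$, contains a line whose orbit has size $2^{O(\log^62n)}$. Indeed, decompose the space of linear forms $\R^n\to\C$ into irreducible summands, and pick such a line in each. The orbits of these lines span the space. Pick a nonzero form $\ell$ on each chosen line, and one translate $\ell\circ g$ on each line in its orbit. The stabilizer of a line acts on it by $|G|$-th roots of unity. So $G$ permutes the chosen forms up to powers of $\omega$, and we take them as the coordinates of $\iota$.

We use the following facts.
\begin{enumerate}
\item The Fitting subgroup and the components of a finite group commute with one another, and the centralizer of their product is the center of that product \cite[\S31]{Aschbacher}.
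\item If a nonabelian finite simple group is not alternating and has a nontrivial complex projective representation of dimension at most $n$, then its order is $2^{O(\log^22n)}$. This follows from the classification and \cite{LS}.
\item For $t\ge8$, the outer automorphism group of $A_t$ has order $2$, and nontrivial representations of $A_t$ have dimension at least $t-1$. Its only proper quasisimple cover is the double cover, whose faithful representations have dimension $2^{\Omega(t)}$; see \cite{KT}.
\end{enumerate}

\paragraph{Reduction to primitive groups.}
The representation $W$ is induced from a primitive representation of a subgroup of index at most $n$. At the cost of a factor $n$, we may therefore assume that $G\le GL(W)$ is primitive. Let $Z$ be its subgroup of scalars. By Clifford's theorem, every normal subgroup acts as a multiple of one irreducible representation. In particular, abelian normal subgroups lie in $Z$. Let $E_0$ be the Fitting subgroup and $E_1,\dots,E_k$ the components. By fact 1, the centralizer of $E_0E_1\cdots E_k$ is $Z$, and $Z$ contains the center of each $E_i$.

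If $E_0$ had nilpotency class $c\ge3$, the $(c-1)$-th term of its lower central series would be abelian and normal in $G$, but not central. So $[E_0,E_0]\le Z$. Coset representatives of $Z$ in $E_0$ are then eigenvectors for the conjugation action of $E_0$ on matrices, with distinct characters. They are linearly independent, so $|E_0/Z|\le n^2$.

An irreducible summand of $W$ under $E_1\cdots E_k$ is faithful. It has the form $W_1\otimes\dots\otimes W_k$, where $W_i$ is a faithful irreducible representation of $E_i$. Each factor has dimension at least $2$, so $k\le\log n$. Call $E_i$ \emph{large} if its simple quotient is $A_t$ with $t\ge C_3\log2n$. For a suitable constant $C_3$, fact 3 shows that a large component is $A_t$ itself, with $t\le n+1$. Let $Y$ be the product of the large components, and $X$ the product of $E_0$ and the other components.

\paragraph{The subgroup $ZY$ has small index.}
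The subgroup $X$ is normal, and $|X/Z|\le2^{O(\log^32n)}$ by fact 2 and the bounds above. It is generated by $Z$ and at most $\log|X/Z|$ further elements. Each of them has at most $n|X/Z|$ conjugates in $G$, because a coset of $Z$ contains at most $n$ matrices with a given determinant. So the centralizer of $X$ has index $2^{O(\log^62n)}$.

Within this centralizer, the elements that normalize every large component and induce an inner automorphism on it form a subgroup of index at most $k!\,2^k$. Multiplying such an element by a suitable element of $Y$ makes it centralize $XY$, so it lies in $ZY$. Hence $[G:ZY]\le2^{O(\log^62n)}$.

\paragraph{Some vector has a small orbit under $Y$.}
Let $E_i=A_t$ be large. Then $W_i$ is a summand of the restriction of an irreducible representation of $S_t$ of dimension at most $2n$. Transposing its Young diagram if necessary, we may assume that the first row is at least as long as the first column. Let $r\ge1$ be the number of boxes below the first row, and let $s=\lceil\sqrt r\,\rceil$. The diagram contains the shape $(s,s)$ or the hook $(s+1,1^s)$. Each of these has at least $2^{s-1}$ standard tableaux. So $2^{s-1}\le2n$ and $r=O(\log^22n)$.

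The representation $W_i$ is a quotient of the permutation module on the tabloids of this diagram, of which there are at most $t^r$. Some tabloid has a nonzero image in $W_i$, and the orbit of this image has size at most $t^r$. Take the tensor product of these vectors, with arbitrary nonzero vectors in the remaining factors. Its orbit under $Y$ has size $2^{O(\log^42n)}$. (If there are no large components, any nonzero vector will do.) Scalars fix every line, so the line through this vector has $2^{O(\log^62n)}$ images under $G$. \qed

\subsection{Lemma \ref{lem:program}: running a program at a scale}

Besides copying, addressing, comparing, branching, adding and subtracting, call the following steps \emph{elementary}.
\begin{enumerate}
\item Multiply by an integer in $[-B,B]$, or divide a multiple of $B$ by $B$.
\item Compute $\lfloor u/v\rfloor$ when $0\le u<Bv$.
\item Given $u\ge v>0$, find the first integer matrix with determinant $\pm1$ and entries in $[-B,B]$ that maps $(u,v)$ to a pair $(u',v')$ with $|v'|\le u/B$.
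\end{enumerate}
The matrix in step 3 exists. Dirichlet's approximation theorem gives coprime integers $0\le i\le j\le B$ with $|jv-iu|\le u/B$, and B\'ezout's identity completes the row $(-i,j)$. By (\ref{eq:cmp}) and (\ref{eq:sel}), each of the three steps takes constant depth and width $O(B^4)$, since all candidates can be tried in parallel.

Long division of $u\ge0$ by $v>0$ multiplies $v$ by $B$ until it exceeds $u$, and then works back down one digit at a time. It takes $O(1+\log_B(1+u/v))$ elementary steps. Multiplication reads the digits of one factor in the same way and applies Horner's rule. Signs are handled by branching.

For the gcd we accelerate Euclid's algorithm, in the manner of Lehmer \cite{Lehmer}. Apply step 3, and stop if $v'=0$. Otherwise replace $(u,v)$ by $(|v'|,\,u'\bmod|v'|)$, and repeat unless the remainder is zero. Since $|u'|\le2Bu$ and $u/|v'|\ge B$, this round takes $O(\log_B(u/|v'|))$ elementary steps. These costs telescope to $O(1+b/\log B)$. Performing the same additions and scalings on coefficient vectors gives B\'ezout coefficients. They grow by a factor $(u/|v'|)^{O(1)}$ per full round, so they have $O(b+\log B)$ bits. Reducing the coefficient of the original $u$ modulo the original $v$ divided by the gcd gives the required $s$.

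We obtain a fixed program that takes $O(T(1+b/\log B))$ elementary steps on $T+O(1)$ registers. Hold all registers, and the program counter, at scale $\lambda$. To execute one step, read the operands; the register at address $j$ is $\sum_i[j=i]R_i$. Then evaluate each of the finitely many instructions, select the current one, and write the result back. This takes constant depth and width $O(T+B^4)$. There are finitely many valid inputs, so one constant $K$ in (\ref{eq:sel}) bounds all values that occur. A halted state is left unchanged. Stacking these blocks proves the lemma. \qed

\subsection{Lemma \ref{lem:canon}: canonical forms}\label{sec:canon}

We use Babai's results in the following form. \emph{Given generators of a group $\Gamma\le S_s$ and a string $c$ of length $s$, one can compute $h\in\Gamma$ such that $hc$ depends only on the generators and on the orbit $\Gamma c$. One can also compute generators of the stabilizer of a given string. The algorithms are deterministic and take time $Q(s)$ times a polynomial in the input length.} The canonical string is from \cite{Babai19}. The element $h$ and the stabilizer come from the string isomorphism algorithm of \cite{Babai16}.

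We cannot apply this to the action of $G$ on $mN$ pairs of a coordinate and an exponent, because our number of steps must not depend on $N$. The main task is to replace $N$ by a modulus that depends only on $m$.

Call an object \emph{canonical} if it depends only on the $G$-orbit of the input chain. Anything computed deterministically from canonical objects is canonical. We first find an element $\gamma(\mathbf v)\in G$ such that $\gamma(\mathbf v)\mathbf v$ is canonical.

\paragraph{Precomputation.}
A monomial matrix acts on exponents, modulo $N$, by a map $x\mapsto hx+t$, where $h$ is a permutation matrix and $t\in\Z^m$. Let $\tilde G$ be the group of all such maps of $\Z^m$ that come from elements of $G$. Let $H\le S_m$ be the group of their permutation parts, and let $\Lambda\supseteq N\Z^m$ be the lattice of translations in $\tilde G$. This lattice is $H$-invariant.

We store a basis of $\Lambda$ with entries in $[0,N]$. We also store coset representatives for the chain of point stabilizers of $H$, with a lift to $\tilde G$ for each. The program can then lift any $h\in H$ to an element $\tilde h\in\tilde G$, with translation part in $[0,N)^m$, in $m^{O(1)}$ steps. Finally, let $o=|H|^{-1}\sum_{h\in H}\tilde h(0)$, and store the integer vector $m!\,o$. Left multiplication by $g\in\tilde G$ permutes the lifts up to translations in $\Lambda$. Hence
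\begin{equation}\label{eq:origin}
m!\,(go-o)\in\Lambda\qquad\text{for all }g\in\tilde G .
\end{equation}

\paragraph{Linear algebra modulo $N$.}
Let $b_1,b_2,\dots$ generate a subgroup of $(\Z/N)^s$, and let $\phi$ be an integer linear form. Repeated gcd steps give $d=\gcd(N,\phi(b_1),\phi(b_2),\dots)$ and an element $b_0$ of the subgroup with $\phi(b_0)\equiv d$. The kernel of $\phi$ in the subgroup is generated by $(N/d)b_0$ and the elements $b_i-(\phi(b_i)/d)b_0$. By iterating, we can solve homogeneous systems of congruences. We can also find an element of a subgroup whose addition makes chosen coordinates of a vector lexicographically least. The number of steps is polynomial in the dimensions and does not depend on $N$.

\paragraph{Step 1: supports.}
Color each coordinate by the set of positions in the chain at which it is nonzero. Here and below, colors are replaced by their ranks among the colors that occur. Apply Babai's algorithms to $H$ and this coloring, and apply the lift of the resulting permutation to the chain. The coloring is now canonical. So are the union $S$ of the supports, and the computed generators of the stabilizer $H_1\le H$ of the coloring.

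The chain is determined by its coloring and by a vector $x\in\Z^S$ of exponents. Let $G_1\le\tilde G$ be the preimage of $H_1$. It acts on $\Z^S$, and the $G_1$-orbit of $x$ is canonical. A subscript $S$ will denote projection to the coordinates in $S$.

\paragraph{Step 2: a modulus independent of $N$.}
Let $\mathcal P$ be the additive group of integer $S\times S$ matrices $P$ that commute with $H_1$ and satisfy $P\Lambda_S\subseteq N\Z^S$. The first condition says that $P$ is constant on the orbits of $H_1$ on $S\times S$. The second is a system of congruences in these constants. So we can compute canonical generators $P_1,\dots,P_t$ of $\mathcal P$, with $t=m^{O(1)}$ and entries in $[0,N]$. Define
\[
E(\xi)=\tfrac1N(P_1\xi,\dots,P_t\xi),\qquad\eta(x)=E\big(m!\,(x-o_S)\big),\qquad q=(m!)^{2m+1}.
\]
The coordinates of $\eta$ are indexed by $I=\{1,\dots,t\}\times S$. If $g\in G_1$ has permutation part $h$, then
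\begin{equation}\label{eq:action}
\eta(gx)=h\,\eta(x)+E\big(m!\,(go-o)_S\big),
\end{equation}
and the last term is an integer vector by (\ref{eq:origin}). We claim that
\begin{equation}\label{eq:claim}
\eta(x)-\eta(x')\in q\Z^I\quad\text{implies}\quad x-x'\in\Lambda_S .
\end{equation}

To see this, put $\xi=(x-x')/(m!)^{2m}$. The hypothesis says that $P\xi\in N\Z^S$ for all $P\in\mathcal P$. Let $\Lambda'\subseteq\Z^S$ be $N$ times the dual lattice of $\Lambda_S$. For $u\in\Lambda'$ and $i\in S$, the matrix $\sum_{h\in H_1}(h\mathbf 1_i)(hu)^{\top}$ lies in $\mathcal P$, where $\mathbf 1_i$ is the $i$-th basis vector. Apply this matrix to $\xi$, take coordinate $i$, and sum over $i$. This gives
\[
\langle Au,\xi\rangle\in N\Z,\qquad\text{where }A=\sum_{h\in H_1}\operatorname{fix}(h)\,h
\]
and $\operatorname{fix}(h)$ is the number of fixed points of $h$ in $S$.

The function $\operatorname{fix}$ is the character of $\C^S$. So on an irreducible summand with character $\chi$ and multiplicity $m_\chi$, the operator $A$ is the scalar $m_\chi|H_1|/\chi(1)$. Since $1\le m_\chi\le m$ and $\chi(1)$ divides $|H_1|$, this scalar is a positive integer dividing $(m!)^2$. Hence $\det A$ divides $(m!)^{2m}$. As $A$ maps $\Lambda'$ into itself, $(m!)^{2m}\Lambda'\subseteq A\Lambda'$. It follows that $\langle u,x-x'\rangle\in N\Z$ for all $u\in\Lambda'$, which proves (\ref{eq:claim}).

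\paragraph{Step 3: one prime at a time.}
By (\ref{eq:action}), the group $G_1$ only permutes the fractional parts of the coordinates of $\eta(x)$. The set of these fractional parts is therefore canonical, and we record their ranks as a coloring $c$ of $I$. Let $z\in(\Z/q)^I$ be the vector of integer parts. Recording $h$ and the shift in (\ref{eq:action}) maps $G_1$ onto a subgroup $\Gamma_0$ of $(\Z/q)^I\rtimes H_1$. The basis of $\Lambda$ and the lifted generators of $H_1$ give canonical generators of $\Gamma_0$. All these objects have $m^{O(1)}$ bits.

Choose integers $1=q_0,q_1,\dots,q_R=q$ whose successive ratios are primes. These primes are at most $m$, and $R=m^{O(1)}$. Suppose that before round $s$ the following hold: the residue $z\bmod q_{s-1}$ is canonical; we have canonical generators of a group $\Gamma_{s-1}\le\Gamma_0$ that fixes this residue; and the $\Gamma_{s-1}$-orbit of $(c,z)$ is canonical. This is true for $s=1$. The group $\Gamma_{s-1}$ permutes the canonical set
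\[
\Sigma=\{(i,u):\ i\in I,\ u\in\Z/q_s,\ u\equiv z_i\!\!\pmod{q_{s-1}}\},
\]
which has at most $m|I|$ elements. Apply Babai's algorithms to the string $(i,u)\mapsto(c_i,[u=z_i\bmod q_s])$. Lift the resulting permutation to $\Gamma_{s-1}$ and apply it to $(c,z)$. Now $c$ and $z\bmod q_s$ are canonical. Let $\Gamma_s$ be the preimage of the stabilizer of the new string. The $\Gamma_s$-orbit of $(c,z)$ consists of the members of the previous orbit that have this string, so it is canonical too.

The lifts and preimages take polynomial time, by the usual Schreier--Sims method \cite{FHL}. Stabilize the points of $\Sigma$ one by one with Schreier's lemma. This gives coset representatives, which provide lifts, and finally generators of the kernel. To keep the lists of generators short, sift them after each point along a fixed chain of subgroups of $(\Z/q)^I\rtimes H_1$. This chain first fixes the $m$ points one at a time, and then makes each coordinate of the shift divisible by $q_1,q_2,\dots,q_R$ in turn. It has length $m^{O(1)}$ and indices at most $m$, so sifting leaves $m^{O(1)}$ generators.

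\paragraph{Step 4: translations.}
Let $h$ be the permutation part of the product of the elements applied in Step 3. That product is the image of some $g\in G_1$, and $\eta(gx)\bmod q$ is canonical. By (\ref{eq:claim}), the coset $gx+\Lambda_S$ is canonical. This coset equals $\tilde hx+\Lambda_S$. Apply $\tilde h$ to the chain, followed by a translation in $\Lambda$ that makes the exponents on $S$, taken modulo $N$, lexicographically least. The chain is now canonical. The elements applied in Steps 1 and 4 multiply to the required $\gamma(\mathbf v)$.

\paragraph{Step 5: prefixes.}
Let the chain have $k$ words. For $l=k,k-1,\dots,1$, compute $\gamma$ of the first $l$ words of the current chain, and apply it to the whole chain. Call the result $\can(\mathbf v)$. Property (i) is clear, and (ii) holds already after the round $l=k$. After round $l$, the first $l$ words equal $\gamma(\mathbf v')\mathbf v'$, where $\mathbf v'$ is the original prefix of length $l$. The remaining rounds treat these words exactly as they would on input $\mathbf v'$. This proves (iii).

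The program takes $m^{O(1)}$ steps, apart from $m^{O(1)}$ calls to Babai's algorithms on $m^{O(1)}$ points. Its integers have $O(\log N)+m^{O(1)}$ bits. \qed

\section{Conclusion}

Mirrors are not essential to the benefit of depth. With $n$ sheets in place of one, every finite symmetry group can be folded, and in fixed dimension the depth required depends on the group only through its order, up to a constant factor. We leave open whether $Q(n)$ can be replaced by a polynomial, and in which dimension polytopes with one orbit of facets first become hard.

\begin{thebibliography}{99}\small
\bibitem{AG} A. Amrami and Y. Goldberg. A simple geometric proof for the benefit of depth in ReLU networks. arXiv:2101.07126, 2021.
\bibitem{Aschbacher} M. Aschbacher. \emph{Finite Group Theory}, 2nd ed. Cambridge University Press, 2000.
\bibitem{APS} B. Aslan, D. Platt and D. Sheard. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.
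\bibitem{Babai16} L. Babai. Graph isomorphism in quasipolynomial time. \emph{STOC}, 2016. For the corrected analysis see H. A. Helfgott, J. Bajpai and D. Dona, arXiv:1710.04574.
\bibitem{Babai19} L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. \emph{STOC}, 2019.
\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{Brunck} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
\bibitem{CIMP} J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.
\bibitem{Collins} M. J. Collins. Bounds for finite primitive complex linear groups. \emph{J. Algebra} 319, 2008.
\bibitem{Corlay} V. Corlay, J. J. Boutros, P. Ciblat and L. Brunel. A lattice-based approach to the expressivity of deep ReLU neural networks. arXiv:1902.11294, 2019.
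\bibitem{DG} N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
\bibitem{DLS} N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{FHL} M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. \emph{FOCS}, 1980.
\bibitem{KP} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. \emph{IPCO}, 2011.
\bibitem{KT} A. S. Kleshchev and P. H. Tiep. On restrictions of modular spin representations of symmetric and alternating groups. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{LS} V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. \emph{J. Algebra} 32, 1974.
\bibitem{Lehmer} D. H. Lehmer. Euclid's algorithm for large numbers. \emph{Amer. Math. Monthly} 45, 1938.
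\bibitem{MA} K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. System Sci.} 16, 1978.
\bibitem{Montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. \emph{NIPS}, 2014.
\bibitem{Raghu} M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. \emph{ICML}, 2017.
\bibitem{Safran} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\end{thebibliography}

\end{document}
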